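# On Sharpness of Causal Bounds for Structural Causal Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent with data from other environments can bound the rewards of its actions before it starts to explore. Park and Lee (2025) obtain such bounds by multiplying natural bounds on c-factors, and they leave open when the result is tight. In this paper, we give necessary and sufficient graphical conditions for each endpoint to be attained by some model, for arbitrary collections of sources and experiments. We then prove a dichotomy, assuming that the sources sharing the reward mechanism report observational data. Either the interval is sharp on all positive data, or the worst-case excess of its upper endpoint is at least 1/4. A polynomial-time graphical test decides which case holds. The constant 1/4 is optimal, and the excess can approach one. Finally, we derive a regret lower bound in the sharp case, and construct an instance where their algorithm explores exponentially many arms although the data already determine the best one.

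## 1 Introduction

In a multi-armed bandit, an agent pays for exploring actions that it cannot rule out (Lai and Robbins, 1985). A causal diagram rules out some actions in advance (Lee and Bareinboim, 2018). Data from related environments can rule out more, even when they only bound the expected rewards (Zhang and Bareinboim, 2017; Bellot et al., 2023).

Park and Lee (2025) combine these ideas for general diagrams and heterogeneous sources. They factorize an expected reward, bound each factor from one dataset, and multiply the bounds. Their algorithm, trUCB, has a logarithmic regret term for each suboptimal arm whose upper bound reaches the optimal reward. Any slack in that bound can therefore cost exploration. In their discussion of limitations, they ask under which conditions the endpoints are attained by some model.

**Example. (Combination therapy)** Two drugs $X_1,X_2$ affect recovery $Y$, and each is confounded with $Y$ through its own hidden cause. Patients choose the drugs independently with probability $1/2$. We want the effect of prescribing both.

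Suppose that we have an observational study and a trial randomizing $X_1$, and that half of the patients recover in every recorded group. The causal bound is $[1/4,3/4]$, and it is sharp. Now add a trial randomizing $X_2$, with the same recovery rates. The causal bound does not change, but the sharp interval becomes $[3/8,5/8]$. Tightness thus depends on how the datasets overlap as well as on the diagram.

**Contributions.** (1) We characterize when each endpoint is attainable (Thm. 1). (2) We characterize when the interval is sharp on all positive data, and show that the upper endpoint otherwise has worst-case excess at least $1/4$ (Thm. 2). (3) We compute the excess exactly in a family where it starts at $1/4$ and tends to one (Thm. 3). (4) We derive consequences for regret in both cases (Cor. 1 and Prop. 1).

## 2 Preliminaries

Capital letters denote variables, lowercase letters their values, and boldface sets. Every domain $\Omega_V$ is finite and contains $0$ and $1$. The reward $Y$ is binary and has no children.

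**Structural causal models.** A causal diagram $\mathcal G$ over $\mathbf V$ is acyclic and has directed and bidirected edges. We write $\mathtt{Pa}(V)$ for the parents of $V$, and $\mathtt{Sib}(V)$ for its *siblings*, the neighbors along bidirected edges. A structural causal model (SCM) assigns $V\gets f_V(\mathtt{Pa}(V),\mathbf U_V)$. The exogenous variables are independent, and each may be shared by any set of pairwise siblings. An edge permits a dependence without requiring it.

A *model* consists of a target SCM, indexed by $\ast$, and source SCMs, indexed by $i$. For $V$ outside a known set $\Delta^i$, the function $f_V$ and the law of $\mathbf U_V$ agree in source $i$ and the target. We write $V^i$ for the *mechanism* that source $i$ uses for $V$. When $V\notin\Delta^i$, the names $V^i$ and $V^\ast$ denote the same mechanism. No other names are identified.

A *dataset* $e=(i,\mathbf Z)$, with $Y\notin\mathbf Z$, supplies $P^i_{\mathbf z}(\mathbf v\setminus\mathbf z)$ for every $\mathbf z$. It is observational if $\mathbf Z=\emptyset$. The data always come from some model, and they are *positive* if all these probabilities are positive. A model is *compatible* if it reproduces them.

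**Graphical notations.** A *c-component* is a maximal set connected by bidirected edges. The c-factor of $\mathbf A$ is $Q^i[\mathbf A](\mathbf v)=P^i_{\mathbf v\setminus\mathbf a}(\mathbf a)$.

Let $\mathbf C\subseteq\mathbf A$ be connected by bidirected edges. Its *closure* $\mathrm{cl}(\mathbf C,\mathbf A)$ is the largest $\mathbf K$ with $\mathbf C\subseteq\mathbf K\subseteq\mathbf A$ such that $\mathcal G[\mathbf K]$ is one c-component consisting of ancestors of $\mathbf C$ in $\mathcal G[\mathbf K]$. It is found by alternately restricting $\mathbf A$ to the ancestors of $\mathbf C$ and to the c-component containing $\mathbf C$.

**Causal bounds.** Fix an arm $do(\mathbf x)$, and let $\mathbf Y^+$ be the ancestors of $Y$ in $\mathcal G\setminus\mathbf X$, including $Y$. We call the c-components of $\mathcal G[\mathbf Y^+]$ the *components*, and write $\mathbf C_Y$ for the one containing $Y$. The expected reward is

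$$\mu_{\mathbf x}=\sum_{\mathbf y^+:\,y=1}\ \prod_{\mathbf C}Q^\ast[\mathbf C].\tag{1}$$

A dataset $e=(i,\mathbf Z)$ *covers* $\mathbf C$ if $\mathbf C\cap(\Delta^i\cup\mathbf Z)=\emptyset$. In that case we put

$$\mathbf C^e=\mathrm{cl}(\mathbf C,\mathbf V\setminus\mathbf Z),\qquad \mathbf T_e(\mathbf C)=\mathbf C^e\setminus\mathbf C,\qquad \mathcal S_e(\mathbf C)=\{V^i:V\in\mathbf T_e(\mathbf C)\}.$$

Positive data determine $Q^i[\mathbf C^e]$ (Tian, 2002). By Prop. 1 of Park and Lee (2025), $Q^\ast[\mathbf C]$ lies between

$$\underline Q[\mathbf C]=Q^i[\mathbf C^e]\qquad\text{and}\qquad\overline Q[\mathbf C]=Q^i[\mathbf C^e]+1-\sum_{\mathbf c}Q^i[\mathbf C^e].\tag{2}$$

A component is *transportable* if $\mathbf T_e(\mathbf C)=\emptyset$ for some covering dataset. The two bounds then coincide.

The *causal bound* of Park and Lee (2025, Thm. 2 and algorithm CausalBound) is

$$\ell_{\mathbf x}=\max\sum_{\mathbf y^+:\,y=1}\prod_{\mathbf C}\underline Q[\mathbf C],\qquad u_{\mathbf x}=\min\Big\{1,\ \min\sum_{\mathbf y^+:\,y=1}\prod_{\mathbf C}\overline Q[\mathbf C]\Big\}.\tag{3}$$

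The optimization chooses, for each component, a covering dataset and values for any arguments outside $\mathbf Y^+\cup\mathbf X$. We assume throughout that every component is covered and that at least one is not transportable. Otherwise their theorem either does not apply or returns the exact value.

Related work is discussed in Appendix A, and the proofs are in Appendices B–E.

## 3 Attainability of Causal Bounds

We begin with the weakest form of tightness.

**Definition 1 (Attainability).** An endpoint in Eq. (3) is *attainable* if it equals $\mu_{\mathbf x}$ in some model with positive data, for some choice of finite domains.

**Theorem 1 (Graphical characterization of attainability).**

*(a) The lower endpoint is attainable if and only if every component other than $\mathbf C_Y$ is transportable, and some dataset $e$ covering $\mathbf C_Y$ satisfies*

$$V\in\mathrm{cl}(\{Y\},\mathbf C_Y\cup\{V\})\qquad\text{for every }V\in\mathbf T_e(\mathbf C_Y).\tag{4}$$

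*(b) The upper endpoint is attainable if and only if these conditions hold and $\mathbf C_Y=\{Y\}$.*

*An endpoint that is not attainable can be strictly improved on all positive data.*

To attain the lower bound, the reward must vanish whenever a variable of $\mathbf T_e(\mathbf C_Y)$ is moved from the value it would have taken. Eq. (4) says that each such variable can signal the change to $Y$ without help from the others. When $\mathbf C_Y=\{Y\}$, it asks for a *bow*, that is, both $V\to Y$ and $V\leftrightarrow Y$.

## 4 Sharpness of Causal Bounds

An attainable endpoint may still be loose on other data. We measure the possible improvement of the upper endpoint, since it governs regret.

**Definition 2 (Excess).** For a fixed diagram, discrepancies, list of datasets and domains, the *excess* is

$$\Gamma_{\mathbf x}=\sup_{\text{positive data}}\Big(u_{\mathbf x}-\sup_{\text{compatible models}}\mu_{\mathbf x}\Big).$$

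**Definition 3 (Bow-like intervention set).** The set $\mathbf X$ is *bow-like* if the following hold.

- **(B1)** $\{Y\}$ is a component, and every other component is transportable.
- **(B2)** Some dataset $e$ covering $\{Y\}$ has $\mathcal S_e(\{Y\})\subseteq\mathcal S_{e'}(\{Y\})$ for every dataset $e'$ covering $\{Y\}$.
- **(B3)** For this $e$, every $V\in\mathbf T_e(\{Y\})$ has a bow into $Y$, and satisfies $\mathtt{Pa}(V)\subseteq\mathtt{Pa}(Y)$ and $\mathtt{Sib}(V)\subseteq\mathtt{Sib}(Y)\cup\{Y\}$.

Checking these conditions takes one closure for each component and dataset, and hence polynomial time.

**Theorem 2 (Zero or one quarter).** *The following hold for every choice of domains.*

*(a) If $\mathbf X$ is bow-like, then on all positive data the compatible values of $\mu_{\mathbf x}$ are exactly $[\ell_{\mathbf x},u_{\mathbf x}]$.*

*(b) Suppose that every source with $Y\notin\Delta^i$ supplies its observational distribution. If $\mathbf X$ is not bow-like, then $\Gamma_{\mathbf x}\ge1/4$.*

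The constant does not depend on the number of variables, sources or experiments. The main difficulty is that Eq. (3) selects the best dataset for each component. A counterexample must make every selection loose while keeping the datasets jointly informative. We achieve this by making a minimal set of mechanisms random and holding the rest constant.

### 4.1 Range of the Excess

Let $\mathcal G_n$ consist of binary variables $X_1,\dots,X_n$, each with a bow into $Y$, and no other edges. There is one source, with $\Delta^1=\emptyset$. It supplies an experiment on every proper subset of $\mathbf X=\{X_1,\dots,X_n\}$. The introductory example is $\mathcal G_2$.

Fix $\mathbf x\in\Omega_{\mathbf X}$. For nonempty $K\subseteq\{1,\dots,n\}$, define

$$q_K(y)=P^1_{\mathbf x\setminus\mathbf x_K}(\mathbf x_K,y),\qquad r(y)=\sum_{K\neq\emptyset}(-1)^{|K|+1}q_K(y).$$

**Theorem 3 (Exact excess).** *In $\mathcal G_n$ with $n\ge2$, the compatible values of $\mu_{\mathbf x}$ form the interval $[r(1),1-r(0)]$, whose width is $\prod_kP^1(X_k\ne x_k)$. Moreover,*

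$$\Gamma_{\mathbf x}=\Big(1-\frac1n\Big)n^{-1/(n-1)}.$$

For $n=2$ the excess is $1/4$, so the constant in Thm. 2 is optimal. As $n$ grows, the excess tends to one.

### 4.2 Consequences for Regret

Let $\mu^\star$ be the best expected reward among the available arms, $R_T$ the expected regret after $T$ rounds, and $\mathrm{kl}$ the Bernoulli relative entropy. A policy is *consistent* if $R_T=o(T^\alpha)$ for every $\alpha>0$ in every compatible model.

**Corollary 1 (Regret lower bound).** *Suppose that $\mathbf X=\mathtt{Pa}(Y)$ is bow-like, the data are positive, and the available arms are $\Omega_{\mathbf X}$. Then the compatible reward vectors form the whole box $\prod_{\mathbf x}[\ell_{\mathbf x},u_{\mathbf x}]$. Every consistent policy whose online feedback is the reward satisfies*

$$\liminf_{T\to\infty}\frac{R_T}{\ln T}\ \ge\sum_{\mathbf x:\ \mu_{\mathbf x}<\mu^\star<u_{\mathbf x}}\frac{\mu^\star-\mu_{\mathbf x}}{\mathrm{kl}(\mu_{\mathbf x},\mu^\star)}.$$

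Apart from the boundary case $u_{\mathbf x}=\mu^\star$, these are exactly the arms in the logarithmic term of the guarantee for trUCB. Outside the bow-like case, that whole term can be avoidable.

**Proposition 1 (Exponential separation).** *For every $n\ge4$, there is a model on $\mathcal G_n$ with positive data such that, with all interventions available, one arm is optimal in every compatible model. Zero regret is therefore achievable, whereas trUCB has*

$$\liminf_{T\to\infty}R_T/\ln T\ \ge\ 2.7\,(2^n-1).$$

## 5 Working Examples

We apply the criteria to the three experimental tasks of Park and Lee (2025), using their variable names.

**Task 1.** For $do(a,b)$, the only component is $\{Y\}$, and the only dataset has closure $\{A,Y\}$. The sole parent of $A$ is also a parent of $Y$, and its sole sibling is $Y$. The set is bow-like, so the interval is sharp on all positive data.

**Task 2.** For $do(b)$, the component $\{C\}$ is not transportable and does not contain $Y$. Both endpoints can be strictly improved on all positive data.

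**Task 3.** For $do(r)$, the only component is $\{W,X,Z,Y\}$. Its closure adds $R$, and Eq. (4) holds. The lower endpoint is attainable, while the upper endpoint is not.

## 6 Conclusion

We determined when products of natural bounds are attainable and, given observational data, when they form the sharp interval. Sharpness requires the reward mechanism to have access to all inputs of the treatments that confound it in one dataset. It also requires every other dataset on the reward to generate those treatments by the same mechanisms. Any departure from the bow-like case produces a worst-case excess of at least one quarter of the reward range.

## A Related Works

**Partial identification.** The natural bounds, and their sharpness for a single confounded treatment, go back to Robins (1989) and Manski (1990). Balke and Pearl (1997) showed that intersecting them across the levels of an instrument is not sharp. Finkelstein and Shpitser (2020) and Bellot (2024) give analytic bounds for more general graphs.

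Sharp bounds can be written as polynomial programs (Zhang et al., 2022). Sachs et al. (2023) give sufficient conditions for a linear program, and Bellot (2026) gives necessary and sufficient conditions when each c-component has at most two hidden causes. Those criteria concern the form of the optimization. Ours decide whether Eq. (3) already equals its value, with any number of hidden causes and sources.

**Transportability.** Lee et al. (2020) characterize exact transportability from heterogeneous experiments. Jalaldoust et al. (2024) bound non-transportable quantities by optimizing over canonical or neural models. The closest work is Park and Lee (2025), which supplies the setting, the bound and the question studied here. Park and Lee (2026) consolidate and revise that study with two others.

**Techniques.** The parity construction in Appendix C adapts the hedge construction of Shpitser and Pearl (2006). In Appendix D.1, one variable simulates another whose inputs it sees, as in Henson et al. (2014). The conflicting responses in Steps 3 and 5 of Appendix D.3 are the phenomenon behind the Balke–Pearl bounds. The product inequalities in Step 4 are of the kind studied by Evans (2012).

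## B Background

**A common probability space.** Write each exogenous variable as a function of its own uniform variable, and absorb that function into the mechanisms of its children. If its law changes in source $i$, all those children lie in $\Delta^i$. We may therefore assume that all environments use the same exogenous variables.

Each mechanism is then a random function of parent values, and the following holds.

- **(I)** If no bidirected edge joins two disjoint sets of variables, their two collections of mechanisms, taken over all environments, are independent.

The factor $Q^i[\mathbf A](\mathbf v)$ is the probability that $\mathbf v$ satisfies the equation of $V^i$ for every $V\in\mathbf A$. Hence:

- **(Q1)** $Q^i[\mathbf A]\ge Q^i[\mathbf A']$ for $\mathbf A\subseteq\mathbf A'$. Also, $Q^i[\mathbf A]=Q^\ast[\mathbf A]$ if $\mathbf A\cap\Delta^i=\emptyset$.
- **(Q2)** $Q^i[\mathbf A]$ is the product of the factors of the c-components of $\mathcal G[\mathbf A]$.
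- **(Q3)** If $\mathbf A'$ is ancestral in $\mathcal G[\mathbf A]$, then $\sum_{\mathbf a\setminus\mathbf a'}Q^i[\mathbf A]=Q^i[\mathbf A']$. In particular, $\sum_{\mathbf a}Q^i[\mathbf A]=1$.

**Limits.** The mechanisms range over finitely many functions, so every sequence of their joint laws has a convergent subsequence. Property (I) passes to the limit. So do (Q1)–(Q3) and Eqs. (1)–(2).

## C Attainability: Proof of Theorem 1

**Necessity in (a).** Suppose that $\mu_{\mathbf x}=\ell_{\mathbf x}$, and fix the optimal choices in Eq. (3). Since $Q^\ast[\mathbf C]\ge\underline Q[\mathbf C]>0$, we have $Q^\ast[\mathbf C]=Q^i[\mathbf C^e]$ for every component, in every term of Eq. (1).

If $Y\notin\mathbf C$, summing over $\mathbf c$ gives $\sum_{\mathbf c}Q^i[\mathbf C^e]=1$. Positivity then forces $\mathbf T_e(\mathbf C)=\emptyset$. Thus all components other than $\mathbf C_Y$ are transportable.

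Let $e=(i,\mathbf Z)$ be the choice for $\mathbf C_Y$, and take $V\in\mathbf T_e(\mathbf C_Y)$. Call a set $\mathbf A\supseteq\{V,Y\}$ *tight* if, for some fixed values of $V$, $Y$ and the variables outside $\mathbf A$,

$$Q^i[\mathbf A\setminus\{V\}]=Q^i[\mathbf A]\quad\text{for all values of }\mathbf A\setminus\{V,Y\}.\tag{5}$$

By (Q1), $\mathbf C_Y\cup\{V\}$ is tight, and all its subsets have positive factors. We show that both closure operations retain $V$ and preserve tightness.

Let $\mathbf D$ be the c-component of $V$ in $\mathcal G[\mathbf A]$. Cancelling $Q^i[\mathbf A\setminus\mathbf D]$ in Eq. (5) gives $Q^i[\mathbf D\setminus\{V\}]=Q^i[\mathbf D]$. If $Y\notin\mathbf D$, summing over $\mathbf D\setminus\{V\}$ shows that $Q^i[\mathbf D]$ puts all its mass on one value of $V$. This contradicts positivity. So $Y\in\mathbf D$, and $\mathbf D$ is tight.

Next let $\mathbf A'$ be the ancestors of $Y$ in $\mathcal G[\mathbf A]$, and sum Eq. (5) over $\mathbf A\setminus(\mathbf A'\cup\{V\})$. If $V\notin\mathbf A'$, the left side becomes $Q^i[\mathbf A']$. The right side is strictly smaller, because it omits the other values of $V$ from the sum in (Q3). So $V\in\mathbf A'$, and the summed equation says that $\mathbf A'$ is tight.

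Iterating the two operations proves Eq. (4).

**Necessity in (b).** Suppose that $\mu_{\mathbf x}=u_{\mathbf x}$. All target factors are positive, so $\mu_{\mathbf x}<1$ and the cap in Eq. (3) is inactive. Hence $Q^\ast[\mathbf C]=\overline Q[\mathbf C]$ in every term. With the other arguments fixed,

$$\big(\overline Q[\mathbf C]-Q^\ast[\mathbf C]\big)(\mathbf c)=\sum_{\mathbf c'\ne\mathbf c}\big(Q^\ast[\mathbf C]-\underline Q[\mathbf C]\big)(\mathbf c').\tag{6}$$

If $\mathbf C\neq\{Y\}$, at least two values of $\mathbf c$ occur in Eq. (1). Eq. (6) then gives $Q^\ast[\mathbf C]=\underline Q[\mathbf C]$ for all $\mathbf c$, and $\mathbf C$ is transportable as before. Some component is not transportable, so $\mathbf C_Y=\{Y\}$. For this component, Eq. (6) gives equality in the lower bound at $y=0$. The preceding argument yields Eq. (4).

Both necessity proofs apply to limits of compatible models. Therefore a non-attainable endpoint cannot be approached on any fixed positive data, which proves the last claim of the theorem.

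**Sufficiency.** We use one SCM in all environments. For each $V\in\mathbf T_e(\mathbf C_Y)$, put $\mathbf K_V=\mathrm{cl}(\{Y\},\mathbf C_Y\cup\{V\})$. Choose a bidirected spanning tree of $\mathbf K_V$, with a fresh fair bit on each edge. Let each $W\in\mathbf K_V\setminus\{Y\}$ select one of its children in $\mathbf K_V$.

Give each such $W$ a binary coordinate $W_{(V)}$. It is the sum modulo two of the tree bits at $W$ and the $V$-coordinates of the variables that selected $W$. Let $s_V$ be the corresponding sum at $Y$. Variables with no coordinate are private fair bits. The reward is a private fair bit if all $s_V$ vanish, and is zero otherwise.

Consider the equations for the $V$-coordinates together with the equation $s_V=0$. Every tree bit and every coordinate appears in exactly two of them. Any one of these equations therefore follows from the others.

In particular, all $s_V$ vanish in the absence of intervention. The tree bits are in bijection with the coordinates, as one sees by removing leaves of the tree rooted at $Y$. The observational distribution is thus uniform, and all data are positive by (Q1).

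Now suppose that $\mathbf v$ has $y=1$ and satisfies the equations of $\mathbf C_Y$. Then every $s_V$ is zero, so the equation for $V_{(V)}$ holds too. This is the only coordinate of $V$. Hence $Q^\ast[\mathbf C_Y]=Q^i[\mathbf C_Y^e]$ at $y=1$, and $\mu_{\mathbf x}=\ell_{\mathbf x}$.

For (b), exchange the two values of $Y$ and apply Eq. (6). ∎

## D Sharpness: Proof of Theorem 2

### D.1 Bow-like Sets

Let $e=(i,\mathbf Z)$ be as in Def. 3. Put $\mathbf T=\mathbf T_e(\{Y\})$ and $\mathbf A=\mathtt{Pa}(Y)\setminus\mathbf T$, and take any compatible model.

By (B3), every child of an exogenous argument of $\mathbf T$ is $Y$ or a sibling of $Y$. The diagram therefore allows $Y$ to read all these arguments. The parents of $\mathbf T$ lie in $\mathbf T\cup\mathbf A$. So $Y$ can compute the solution $\tau(\mathbf a)$ of the source-$i$ equations for $\mathbf T$.

Fix $\lambda:\Omega_{\mathtt{Pa}(Y)}\to[0,1]$, and modify the mechanism $Y^\ast$ as follows. On input $(\mathbf t,\mathbf a)$, it keeps its old output if $\mathbf t=\tau(\mathbf a)$. Otherwise it returns a private Bernoulli variable with mean $\lambda(\mathbf t,\mathbf a)$.

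A dataset that does not cover $\{Y\}$ does not use $Y^\ast$. By (B2), every covering dataset generates $\mathbf T$ by the source-$i$ mechanisms, so it always has $\mathbf T=\tau(\mathbf A)$. The data are therefore unchanged.

The event $\mathbf t=\tau(\mathbf a)$ has probability $\sum_yQ^i[\mathbf T\cup\{Y\}]$. Thus, with Eq. (2) evaluated for $e$, the new factor at $y=1$ is

$$Q^\ast[Y]=(1-\lambda)\,\underline Q[Y]+\lambda\,\overline Q[Y].\tag{7}$$

The other factors are determined by (B1). As a constant $\lambda$ ranges over $[0,1]$, the reward covers the whole interval obtained from $e$. This interval contains $[\ell_{\mathbf x},u_{\mathbf x}]$, which in turn contains every compatible value. Part (a) follows.

### D.2 Test Models

For part (b), we assume $\Gamma_{\mathbf x}<1/4$ and prove that $\mathbf X$ is bow-like. Relabel values so that $\mathbf x=\mathbf 0$.

A *test model* is any model, whether or not its data are positive. Perturb it by letting each mechanism return a private uniform value with probability $\varepsilon$. The perturbed data are positive. Fix $\gamma\in(\Gamma_{\mathbf x},1/4)$, and for each $\varepsilon$ choose a compatible model with $u_{\mathbf x}-\mu_{\mathbf x}\le\gamma$.

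Let $\varepsilon\to0$ along a subsequence on which these models converge in law and the optimal choices in Eq. (3) are constant. We call the limit a *rival* of the test model. It agrees with the test model on all data and on every $Q^i[\mathbf C^e]$, because these quantities agree for each $\varepsilon>0$.

From now on, $\Pr$, $Q^\ast$ and $\mu$ refer to the rival. We write $Q^\circ$ for the target factors of the test model, and $\bar u$ for the limiting uncapped upper sum in Eq. (3). By construction,

$$\min\{1-\mu,\ \bar u-\mu\}<1/4.\tag{8}$$

Each $\overline Q$ bounds both $Q^\ast$ and $Q^\circ$. Hence, for any component $\mathbf C$,

$$\bar u-\mu\ \ge\sum_{\mathbf y^+:\,y=1}\big(\overline Q[\mathbf C]-Q^\ast[\mathbf C]\big)\prod_{\mathbf C'\ne\mathbf C}Q^\circ[\mathbf C'],\tag{9}$$

and every summand is nonnegative.

Let $E_h$ be the event that mechanism $h$ returns $0$ on the all-zero input. Let $E_{\mathbf A}=\bigcap_{V\in\mathbf A}E_{V^\ast}$ and $F=E_{Y^\ast}$. Then $1-\mu\ge\Pr(E_{\mathbf Y^+})$. Relations between events are understood up to null sets.

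To *run* $\mathbf A$ in source $i$ is to solve its equations with the other variables held fixed, at zero unless stated otherwise. The solution has law $Q^i[\mathbf A]$. Runs of closures, and available observational runs, thus have the same law in a test model and its rival. In every test model below, unspecified mechanisms return $0$, and all environments use the same reward function.

A mechanism is *outer* if its variable lies outside $\mathbf Y^+$. A set of mechanisms *blocks* $\mathbf C$ if it meets $\mathcal S_e(\mathbf C)$ for every dataset $e$ covering $\mathbf C$.

**Lemma 1.** *Let $e=(i,\mathbf Z)$ cover $\mathbf C$. Suppose that in the test model some $h\in\mathcal S_e(\mathbf C)$ returns a fair bit, and all other source-$i$ mechanisms on $\mathbf C^e\setminus\{Y\}$ return $0$. Then $\Pr(E_h)=1/2$ and $E_h\subseteq E_{\mathbf C\setminus\{Y\}}$. If $\mathbf C=\{Y\}$ and the test reward is $0$, then also $E_h\subseteq F$.*

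*Proof.* Let $V$ be the variable of $h$, and run $\mathbf C^e$ in the rival. All variables except $V$ and $Y$ vanish almost surely, so $E_h=\{V=0\}$. On this event every mechanism receives zero inputs, and every non-reward mechanism returns $0$. So does the reward, if the test reward is $0$. ∎

**Lemma 2.** *Let $J$ be a set of outer mechanisms that blocks the component $\{Y\}$ and no other. Suppose that in the test model each member of $J$ returns a fair bit on every input, and all other non-reward mechanisms return $0$. Then $\Pr(F)<3/4$.*

*Proof.* Each other component has a dataset with $\mathcal S_e(\mathbf C)\cap J=\emptyset$. Thus $\Pr(E_{\mathbf C})\ge Q^i[\mathbf C^e](\mathbf 0)=1$, and $\mu=1-\Pr(F)$.

Since $J$ blocks $\{Y\}$, we have $\underline Q[Y]\le1/2$ everywhere, and hence $\overline Q[Y]\ge1/2$. It follows that $\bar u\ge1/2$. Eq. (8) gives $\mu>1/4$. ∎

### D.3 Deriving the Graphical Conditions

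**Step 1.** *If $H$ is a set of outer mechanisms, $h\in H$, and $H\setminus\{h\}$ blocks no component, then $H$ blocks no component other than $\{Y\}$.*

Let the members of $H$ and the reward be independent fair bits. For every component, choose a dataset with $\mathcal S_e(\mathbf C)\cap H\subseteq\{h\}$.

For $\mathbf C\neq\mathbf C_Y$, either $\Pr(E_{\mathbf C})=1$, or Lemma 1 gives $E_h\subseteq E_{\mathbf C}$ and $\Pr(E_h)=1/2$. If the chosen set $\mathcal S_e(\mathbf C_Y)$ contains $h$, then $\Pr(E_h\cap E_{\mathbf C_Y})\ge Q^i[\mathbf C_Y^e](\mathbf 0)=1/4$. Otherwise $\Pr(E_{\mathbf C_Y})\ge1/2$, and this event is independent of the other components. In both cases $1-\mu\ge1/4$.

Suppose that $H$ blocks some $\mathbf C\ne\{Y\}$. For the dataset used in $\bar u$, we then have $\sigma:=\sum_{\mathbf c}\underline Q[\mathbf C]\le1/2$. Consider the terms in which all non-reward variables of $\mathbf Y^+\setminus\mathbf C$ are zero.

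If $Y\in\mathbf C$, there are at least two such terms, and each contributes at least $1/2$ to $\bar u$. So $\bar u\ge1$. If $Y\notin\mathbf C$, then

$$\sum_{\mathbf c}\big(\overline Q[\mathbf C]-Q^\ast[\mathbf C]\big)=(|\Omega_{\mathbf C}|-1)(1-\sigma)\ge1/2,$$

and the remaining product in Eq. (9) is $1/2$. Either way $\bar u-\mu\ge1/4$, contradicting Eq. (8).

**Cuts.** A *cut* is an inclusion-minimal set of outer mechanisms that blocks some component. Every nonempty $\mathbf T_e(\mathbf C)$ contains a sibling of $\mathbf C$, and this sibling lies outside $\mathbf Y^+$. Since some component is not transportable, cuts exist. They are nonempty because every component is covered.

By Step 1, $\{Y\}$ is a component, and every cut blocks it and no other. Below, $\mathcal S_e$ abbreviates $\mathcal S_e(\{Y\})$. A *reward source* is a source with $Y\notin\Delta^i$. Its observational distribution is available by assumption.

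**Step 2.** *The variables represented in a cut have bows into $Y$ and are pairwise siblings. No reward source uses two members of a cut.*

Let the members of a cut $H$ be independent fair bits, and let the reward be $0$. Lemma 2 gives $\Pr(F)<3/4$. By minimality, each $h\in H$ has a dataset with $\mathcal S_e\cap H=\{h\}$. Lemma 1 gives $\Pr(E_h)=1/2$ and $E_h\subseteq F$.

Let $V$ be the variable of $h$. If $V$ is not a sibling of $Y$, independence forces $\Pr(F)=1$. If $V$ is not a parent of $Y$, then $Y$ and its parents vanish in the run of $\{Y\}^e$, and again $\Pr(F)=1$. So $V$ has a bow into $Y$.

For distinct $h,h'\in H$, the inclusion $E_h\cup E_{h'}\subseteq F$ gives $\Pr(E_h\cap E_{h'})>1/4$. By (I), their variables are equal or siblings.

If a reward source uses several members, let $h,h'$ be the first two in a topological order. In its observational run, $E_h\cap E_{h'}$ is the event that their two variables vanish. This has probability $1/4$, a contradiction.

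**Step 3.** *Every cut is a singleton.*

Suppose that a cut $H$ has distinct members $V^i$ and $W^j$. By minimality we may take $i$ and $j$ to be reward sources. Step 2 shows that each uses only its own member of $H$. In particular, $V^i\ne V^j$ and $W^i\ne W^j$.

We first find a set $J$ of outer mechanisms that blocks only $\{Y\}$, and a set $\mathbf D$ with $V\in\mathbf D\subseteq\{V,W\}$. We require that, for each of the sources $i$ and $j$, the members of $J$ it uses are exactly its mechanisms for $\mathbf D$. If $V=W$, take $J=H$ and $\mathbf D=\{V\}$. Otherwise put

$$H'=(H\setminus\{W^j\})\cup\{V^j\}.$$

By Step 1, $H'$ blocks no component other than $\{Y\}$. If it blocks $\{Y\}$, take $J=H'$ and $\mathbf D=\{V\}$.

If it does not, some $\mathcal S_e$ misses $H'$. This set meets $H$, so it contains $W^j$, and therefore does not contain $W^i$. Together with Step 1, this shows that $H'\cup\{W^i\}$ blocks nothing. Applying Step 1 once more, we may take $J=H'\cup\{W^i,W^j\}$ and $\mathbf D=\{V,W\}$.

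By Step 2, $\mathbf D\cup\{Y\}$ may share a fair bit $U$. Let the mechanisms for $\mathbf D$ return $U$ in source $i$ and $1-U$ in source $j$. Let the other members of $J$ be private fair bits, and set $Y=U\cdot\mathbb I\{V\ne0\}$.

In each of the two observational runs, all variables vanish with probability $1/2$, and this event is contained in $F$. Otherwise $\mathbf D=\mathbf 1$ and the other non-reward variables vanish. The reward is then $1$ in source $i$ and $0$ in source $j$.

In the rival, these last two events require different outputs of $Y^\ast$ on the same input, so they are disjoint. Their complements cover the probability space. Hence $\Pr(F)=1$, contradicting Lemma 2.

Let $\mathcal S$ be the union of the cuts. We now know that $\mathcal S\subseteq\mathcal S_e$ for every $e$ covering $\{Y\}$, and that the outer mechanisms outside $\mathcal S$ together block nothing.

**Step 4.** *If $h\in\mathcal S$ is a mechanism for $V$, then $\mathtt{Sib}(V)\subseteq\mathtt{Sib}(Y)\cup\{Y\}$.*

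Suppose that a sibling $W$ of $V$ violates this inclusion. Put independent fair bits $U_1$ on $V\leftrightarrow W$ and $U_2$ on $V\leftrightarrow Y$. We use one of three test models.

| Case | $h$ | Every mechanism for $W$ | Reward |
|---|---|---|---|
| (i) $V$ is not a parent of $W$ | $U_1$ | $U_1$ | $0$ |
| (ii) $V\to W\to Y$, and no dataset covering $\{Y\}$ intervenes on $W$ | $0$ | $U_1$ | $0$ |
| (iii) Otherwise | $U_1\oplus U_2$ | $U_1$ | $U_2$ |

In cases (i) and (ii), every closure of $\{Y\}$ contains a fair bit, namely $V$ in (i) and $W$ in (ii). Thus $\overline Q[Y]\ge1/2$. Moreover, for a reward source $i$, the event $E_{W^i}$ has probability $1/2$ and is contained in $F$. In (i), it is the event that the whole observational run vanishes. In (ii), this is Lemma 1. Since $W$ is not a sibling of $Y$, we get $\Pr(F)=1$. Hence, at $y=1$,

$$\overline Q[Y]-Q^\ast[Y]\ge1/2\quad\text{on the all-zero input.}\tag{10}$$

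In case (iii), $h$ and the reward are independent fair bits, so $\overline Q[Y]\ge3/4$. For $w\in\{0,1\}$, let $F_w$ be the event that $Y^\ast$ returns $0$ when $W=w$ and all other inputs are zero.

Choose a reward source $i$. If $W\to Y$, choose one with an experiment that intervenes on $W$. Let $A_w$ be the event that $W^i$ returns $w$ on zero inputs. Since $V\to W$, the observational run splits $E_h$ into two events of probability $1/4$:

$$E_h\cap A_0\subseteq F_0,\qquad E_h\cap A_1\subseteq F_1^c.$$

If $W$ is not a parent of $Y$, then $F_0=F_1$. If it is, running the closure for that experiment with $W=w$ gives $\Pr(E_h\cap F_w)=1/4$. Either way, $E_h\cap A_0\subseteq F_w$ and $E_h\cap A_1\subseteq F_w^c$ for both values of $w$.

Write $a=\Pr(A_0)$ and $p=\Pr(F_w)$. By (I),

$$ap\ge1/4,\qquad(1-a)(1-p)\ge1/4.$$

Multiplying gives $p(1-p)\ge1/4$, so $p=1/2$. Hence, at $y=1$ and with the other inputs zero,

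$$\overline Q[Y]-Q^\ast[Y]\ge1/4\quad\text{for both }w=0,1.\tag{11}$$

Apply Eq. (9) with $\mathbf C=\{Y\}$. If $W\notin\mathbf Y^+$, the all-zero input has weight one. If $W\in\mathbf Y^+$, the terms with $w=0$ and $w=1$ each have weight $1/2$. Eqs. (10)–(11) give $\bar u-\mu\ge1/4$ in every case.

It remains to show $1-\mu\ge1/4$. Since $\Pr(F)\ge1/2$, it suffices to prove $\prod_{\mathbf C\ne\{Y\}}\Pr(E_{\mathbf C})\ge1/2$.

If $W\notin\mathbf Y^+$, its mechanisms are outer, and they lie outside $\mathcal S$ by Step 2. They block nothing, so by Step 1 they block no component other than $\{Y\}$ after $h$ is added. Each factor in the product is then one.

If $W\in\mathbf Y^+$, choose for each $\mathbf C\ne\{Y\}$ a dataset with $h\notin\mathcal S_e(\mathbf C)$. The component containing $W$ has $\Pr(E_{\mathbf C})\ge Q^i[\mathbf C^e](\mathbf 0)=1/2$. For any other component, either the closure has only constant mechanisms, or Lemma 1 gives $E_{W^i}\subseteq E_{\mathbf C}$. As $W$ is not a sibling of that component, both alternatives give $\Pr(E_{\mathbf C})=1$.

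Both terms in Eq. (8) are therefore at least $1/4$, a contradiction.

**Step 5.** *The set $\mathbf X$ is bow-like.*

Let $\mathbf T$ be the variables represented in $\mathcal S$. No variable of $\mathbf Y^+\setminus\{Y\}$ is a sibling of $Y$. By Step 4, none is a sibling of $\mathbf T$.

A non-transportable component $\mathbf C\ne\{Y\}$ would be blocked by the mechanisms of its siblings outside $\mathbf C$. These are outer and lie outside $\mathcal S$, so this is impossible. This proves (B1).

Some dataset $e$ covering $\{Y\}$ has no outer mechanism in $\mathcal S_e\setminus\mathcal S$. Its closure lies in $\mathbf T\cup\mathbf Y^+$ and is connected by bidirected edges, so it equals $\mathbf T\cup\{Y\}$. Thus $\mathcal S_e=\mathcal S$, which proves (B2).

Only the parent condition of (B3) remains. Suppose that $V\in\mathbf T$ has a parent $R\notin\mathtt{Pa}(Y)$. Then $R$ lies outside $\{Y\}^e$. With a fair bit $U$ on $V\leftrightarrow Y$, let the mechanism for $V$ in $\mathcal S$ return $U\oplus\mathbb I\{R\ne0\}$, and set $Y=U\cdot\mathbb I\{V\ne0\}$.

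Run $\{Y\}^e$ with $R=r$, for $r=0,1$. Each run vanishes with probability $1/2$, and this event is contained in $F$. Otherwise $V=1$, the rest of $\mathbf T$ vanishes, and $Y=1-r$. The reward does not read $R$, so in the rival these last two events are disjoint. Hence $\Pr(F)=1$, contradicting Lemma 2. This proves (B3) and the theorem. ∎

## E Exact Excess and Regret Bounds

**Proof of Theorem 3.** Let $B_k$ be the event that $X_k$ naturally takes the value $x_k$, and put $B=\bigcup_kB_k$. Write $Y_{\mathbf x}$ for the response of the reward to $\mathbf x$. Then $q_K(y)=\Pr(\{Y_{\mathbf x}=y\}\cap\bigcap_{k\in K}B_k)$. Inclusion–exclusion gives $r(y)=\Pr(\{Y_{\mathbf x}=y\}\cap B)$, so the stated interval is valid. The $B_k$ are independent, so its width is $\Pr(B^c)=\prod_ks_k$, where $s_k=1-\Pr(B_k)$.

The reward may read the exogenous arguments of every $X_k$. Each dataset leaves some $X_k$ at its natural value, so none presents the input $\mathbf x$ on $B^c$. We can therefore replace $Y_{\mathbf x}$ on $B^c$ by any private Bernoulli variable without changing the data. This attains the whole interval.

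Eq. (3) gives $u_{\mathbf x}=1-\max_kq_{\{k\}}(0)$. With $s=\min_ks_k$, its distance from the sharp endpoint is

$$\min_k\Pr\big(\{Y_{\mathbf x}=0\}\cap B\cap B_k^c\big)\ \le\ s-\prod_ks_k\ \le\ s-s^n.$$

Positive data approach equality when all $s_k$ equal $s$ and the reward is a private Bernoulli variable with mean tending to zero. The maximum is at $s=n^{-1/(n-1)}$, which gives the formula. ∎

We use the following result of Lai and Robbins (1985); see also Lattimore and Szepesvári (2020, Ch. 16).

**Lemma 3.** *Let two Bernoulli bandits differ only in one arm. Suppose that this arm is suboptimal with mean $p$ in the first, and uniquely optimal with mean $p'$ in the second. If a policy has regret $o(T^\alpha)$ for every $\alpha>0$ in both, then its number of pulls $N_T$ of that arm in the first satisfies $\liminf\mathbb EN_T/\ln T\ge1/\mathrm{kl}(p,p')$.*

**Proof of Corollary 1.** When $\mathbf X=\mathtt{Pa}(Y)$, the value $\lambda(\mathbf x)$ in Eq. (7) can be chosen separately for each arm. Every point of the box is therefore compatible. For an arm with $\mu_{\mathbf x}<\mu^\star<u_{\mathbf x}$, raise only its mean to $p'\in(\mu^\star,u_{\mathbf x})$. Apply Lemma 3, let $p'\downarrow\mu^\star$, and sum over these arms. ∎

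**Proof of Proposition 1.** Let the $X_k$ be fair bits. Let $Y$ use private noise, with mean $3/4$ on input $\mathbf 1$ and mean $3/5$ on every other input.

By Thm. 3, every compatible model gives $do(\mathbf 1)$ a reward of at least $\frac34(1-2^{-n})>0.70$. Every other full assignment has reward at most $\frac35+\frac25\,2^{-n}\le0.625$. Interventions on proper subsets are in the data, and their rewards are at most $0.675$. Hence $do(\mathbf 1)$ is optimal in every compatible model.

The set $\mathbf X=\mathtt{Pa}(Y)$ is a possibly-optimal minimal intervention set (Lee and Bareinboim, 2018), so trUCB starts with all full assignments. The $2^n-1$ suboptimal ones have $u_{\mathbf x}=4/5>\mu^\star$, and none is pruned. With no non-manipulable variables, the upper dominance bound of trUCB is the largest upper causal bound among its arms. This equals $7/8$ and changes no interval.

Keep these intervals fixed, and consider any Bernoulli bandit whose means lie in them. Then trUCB plays a suboptimal arm only if the unclipped index of a best arm is below the best mean, or the played arm's unclipped index reaches that mean. The analysis of Auer et al. (2002) bounds the expected number of such rounds by $O(\ln T)$.

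Lemma 3 therefore applies to each of the $2^n-1$ arms, with $p=3/5$ and any $p'\in(3/4,4/5)$. Letting $p'\downarrow3/4$ gives

$$\liminf_{T\to\infty}\frac{R_T}{\ln T}\ \ge\ (2^n-1)\,\frac{3/20}{\mathrm{kl}(3/5,3/4)}\ >\ 2.7\,(2^n-1).\qquad∎$$

## F Limitations

**Observational data.** Thm. 1 and Thm. 2(a) allow any list of experiments, but Thm. 2(b) needs its assumption. For example, add a sibling $W$ to the treatment in a bow, and let the only dataset intervene on $W$. Condition (B3) fails, yet the data are those of a bow and the bound is sharp. We do not characterize sharpness for all purely experimental collections.

**The lower endpoint alone.** Under the assumption of Thm. 2(b), and when $\mathbf C_Y=\{Y\}$, the lower endpoint is also sharp on all positive data exactly for bow-like sets. Indeed, Thm. 1 forces (B1), after which exchanging the values of $Y$ exchanges the endpoints. When $\mathbf C_Y$ is larger, we characterize attainability of the lower endpoint, but its sharpness on all data remains open.

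**Scope.** We assume a known diagram, exact source distributions, and a binary reward without children. Our statements concern Eq. (3), the bound of Park and Lee (2025), and we make no claim about modified formulas. Thm. 2 shows where improvement is possible, but it does not provide an efficient procedure for computing the sharp interval in every diagram.
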